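\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\defterm}[1]{\textbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}

\title{Computing Expected Motif Counts in Almost Linear Time:\\ A Dichotomy for Latent Embedding Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When links are independent given node embeddings, the expected count of a $k$-node motif has a known closed form with about $N^k$ terms. This paper determines when the count can be computed, to a prescribed relative error, in time whose exponent does not depend on $k$. For the decoder of the variational graph auto-encoder, the answer is an explicit threshold in the embedding dimension, the embedding norm and the precision. Below the threshold, the running time for every motif is almost linear in the number of nodes, plus a sampling term at moderate precision. Above it, the problem is equivalent to detecting or counting cliques.
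\end{abstract}

\section{Introduction and Problem Definition}

Let $G=(V,E)$ be a simple undirected graph with $N$ nodes, and let $\phi_\mu(G)$ be the number of occurrences in $G$ of a motif $\mu$ with $k$ nodes. An \defterm{embedding model} assigns a vector $z_u\in\reals^d$ to each node $u$ and then draws the links independently, with probabilities determined by $\bs z=(z_u)_{u\in V}$. These probabilities form a weighted graph $\tilde G_{\bs z}$. Schulte~\cite[Proposition~1]{schulte} showed that the \defterm{expected motif count} satisfies
\begin{equation}\label{eq:source}
E[\phi_\mu\mid\bs z]=\phi_\mu(\tilde G_{\bs z}).
\end{equation}
The right side is a sum of about $N^k$ terms, and even listing the weights of $\tilde G_{\bs z}$ takes quadratic time.

{\em We ask for which embedding models the expected count can be computed, to relative error $\eps$, in time whose exponent is independent of the motif.} This paper settles the question for the logistic inner product decoder. Let $L$ bound the squared norms of the embeddings, let $\eps=2^{-b}$, and put
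\begin{equation}\label{eq:thresholds}
\Gamma=d\ln(1+L/d),\qquad \Delta=d\ln(1+bL/d).
\end{equation}
The deciding quantity is $\Gamma$ when $b=O(\log N)$, and $\Delta$ when $b=\omega(\log N)$. If it is $o(\log N)$, every motif takes time $(N+\eps^{-2})N^{o(1)}$ in the first case and $N^{1+o(1)}$ in the second. If it is $\Omega(\log N)$, a motif-independent exponent exists if and only if one exists for detecting cliques, in the first case, or for counting them, in the second. The argument has three parts.

\begin{enumerate}
\item Coarse rounding turns the model into a block model with $e^{O(\Gamma)}$ blocks, and changes each probability by a factor of at most $e^{O(\Gamma)}$. Importance sampling removes the rounding error.
\item If the decoder is replaced by a polynomial, the expected count becomes a function of the moments of the individual embeddings. The same formula integrates out Gaussian embeddings, so the latent sampling step of~\cite{schulte} is no longer needed.
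\item At the threshold, an embedding has room for the name of a vertex of an arbitrary graph. Such names can be compared by repeating motif nodes, or by combining very precise counts for slightly different embeddings.
\end{enumerate}

Expected counts serve as baselines in motif significance tests and as training targets for generative models~\cite{schulte,zahirnia}. The general methods for evaluating~\eqref{eq:source} are tensor contraction~\cite{chen} and reduction to clique counting, which takes time $N^{\omega k/3+O(1)}$, where $\omega$ is the matrix multiplication exponent~\cite{np}. The exponent for the clique problem was recently lowered to $(\omega-\delta)k/3$ for large $k$ and a constant $\delta>0$~\cite{vwz}. It remains linear in $k$. Sampling node tuples uniformly gives the bound $e^{O(k^2L)}\eps^{-2}$, which has a motif-independent exponent only when $L=o(\log N)$. Weighted triangles in kernel graphs are estimated in~\cite{bakshi}.

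The closest earlier results concern kernel sums and attention. Alman and Song~\cite{almansong} found the threshold $o(\sqrt{\log N})$ on the entry size for softmax attention in logarithmic dimension. Later work treats other dimensions~\cite{gupta} and higher-order interactions~\cite{poly}. These papers study the exponential kernel, and their lower bounds rest mainly on the strong exponential time hypothesis, whose usual form was refuted in 2026 (see~\cite{mit}). Like Molter~\cite{molter}, we reduce from cliques instead. Our algorithms adapt two known techniques: importance sampling from a partition of space~\cite{cs}, and low-rank polynomial expansion~\cite{gr,almansong}. The new contribution is the classification in all three parameters, with algorithms and reductions that meet at the thresholds~\eqref{eq:thresholds}.

\section{Embedding Graph Distributions}

Let $\sigma(x)=1/(1+e^{-x})$. A \defterm{decoder} is a symmetric function $\psi$ of two embeddings. Given $\bs z$, each pair of distinct nodes $u,v$ is linked independently with probability $\sigma(\psi(z_u,z_v))$. Unless stated otherwise we use the \defterm{inner product decoder}
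\[
\psi(x,y)=\beta+\ip{x}{y},\qquad \|z_u\|^2\le L\ \text{ for all } u .
\]
For $\beta=0$ this is the decoder of the variational graph auto-encoder~\cite{kipf}. A negative bias such as $\beta=-\ln N$ allows sparse graphs. Drawing the embeddings at random gives a mixture model, which is exchangeable if they are independent and identically distributed.

A \defterm{regime} specifies positive integers $d,L,b$ and a bound on $|\beta|$ as functions of $N$. We assume that all four are $N^{o(1)}$ and are computable in time $O(N)$. Input numbers have $b+\lceil\log_2(dLN)\rceil$ binary digits after the point, and running times count operations on words of $O(\log N)$ bits.

\section{Motifs and Tuple Weights}

A motif of arity $k\ge2$ is a simple graph on $[k]=\{1,\dots,k\}$. Put $m=\binom k2$. Let $\chi_{ij}=1$ if the motif links $i$ and $j$, and $\chi_{ij}=-1$ otherwise. Let $V^{(k)}$ be the set of $k$-tuples of distinct nodes, where $N\ge k$. The count $\phi_\mu(G)$ is the number of tuples in $V^{(k)}$ whose induced ordered subgraph equals the motif. Since $1-\sigma(x)=\sigma(-x)$, Equation~\eqref{eq:source} reads
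\begin{equation}\label{eq:weight}
E[\phi_\mu\mid\bs z]=\sum_{\bs v\in V^{(k)}}w(\bs v),\qquad
w(\bs v)=\prod_{i<j}\sigma\bigl(\chi_{ij}\,\psi(z_{v_i},z_{v_j})\bigr).
\end{equation}
We call $w(\bs v)$ the \defterm{weight} of the tuple. The formula in~\cite{schulte} also admits tuples with repeated nodes. We exclude them, because such a tuple uses a link variable more than once, so its factors are not independent. With distinct nodes, the count of unordered occurrences is $\phi_\mu$ divided by the number of automorphisms of the motif. Our results therefore apply to both counts.

The derivative of $\ln\sigma$ lies between $0$ and $1$. This gives the following \defterm{stability property}: changing every decoder value by at most $t$ changes every weight by a factor between $e^{-mt}$ and $e^{mt}$. In particular, truncating real embeddings to the input format changes~\eqref{eq:weight} by a factor between $e^{-2m\eps/N}$ and $e^{2m\eps/N}$.

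\section{Expected Motif Counts for Embedding Models}

The \defterm{expected count problem} of a regime takes $\mu$, $\bs z$ and $\beta$ as input. It asks for $E[\phi_\mu\mid\bs z]$ within a factor $1\pm\eps$, where $\eps=2^{-b}$. We call a problem \defterm{tractable} if an algorithm solves it with probability at least $2/3$ in time $f(k)N^{O(1)}$, for some function $f$. For detecting and counting cliques, $k$ is the clique size. Both clique problems are believed to be intractable; these beliefs are randomized forms of the conjectures $\mathrm{FPT}\ne\mathrm W[1]$ and $\mathrm{FPT}\ne\#\mathrm W[1]$~\cite{fg}. The theorem itself assumes no conjecture.

\begin{theorem}\label{thm:main}
Fix a regime, and define $\Gamma$ and $\Delta$ by~\eqref{eq:thresholds}.
\begin{enumerate}
\item Suppose that $b=O(\log N)$.
\begin{enumerate}
\item If $\Gamma=o(\log N)$, a randomized algorithm solves the expected count problem in time $(N+\eps^{-2})N^{o(1)}$ for every fixed motif.
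\item If $\Gamma=\Omega(\log N)$, the problem is tractable if and only if detecting cliques is tractable.
\end{enumerate}
\item Suppose that $b=\omega(\log N)$.
\begin{enumerate}
\item If $\Delta=o(\log N)$, a deterministic algorithm solves the problem in time $N^{1+o(1)}$ for every fixed motif. This part needs only $b=\Omega(\log N)$.
\item If $\Delta=\Omega(\log N)$, the problem is tractable if and only if counting cliques is tractable. The same holds for its restriction to any infinite decidable family of motifs.
\end{enumerate}
\end{enumerate}
\end{theorem}

The four cases cover every regime in which the ratios of $b$, $\Gamma$ and $\Delta$ to $\log N$ have limits, finite or infinite. Table~\ref{tab:examples} gives examples. The next two propositions supply the algorithms, and each covers more than the theorem needs.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Precision $b$ & Norm bound $L$ & Critical dimension $d^*$\\
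\midrule
at most $\frac12\log_2N$ & $\Theta(\log N)$ & $\log N$\\
at most $\frac12\log_2N$ & $\Theta(\log^2N)$ & $\log N/\log\log N$\\
$\Theta(\log^2N)$ & $\Theta(1)$ & $\log N/\log\log N$\\
\bottomrule
\end{tabular}
\caption{Every motif takes time $N^{1+o(1)}$ if $d=o(d^*)$. The problem is equivalent to a clique problem if $d=\Omega(d^*)$.\label{tab:examples}}
\end{table}

\begin{proposition}\label{prop:sample}
Let $\psi$ be any decoder that is $\sqrt L$-Lipschitz in each argument on the ball $\|x\|^2\le L$, and let the embeddings lie in this ball. An unbiased estimate of $E[\phi_\mu\mid\bs z]$, correct within a factor $1\pm\eps$ with probability at least $2/3$, can be computed with
\[
O(dN\log N)+e^{O(k^2\Gamma)}\eps^{-2}
\]
arithmetic operations and evaluations of $\psi$ and $\sigma$.
\end{proposition}

The inner product decoder meets the Lipschitz condition. After rescaling the embeddings, so do distance decoders and Lipschitz neural networks.

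\begin{proposition}\label{prop:moment}
For the inner product decoder, the following can be computed deterministically within a factor $1\pm2^{-b}$.
\begin{enumerate}
\item The conditional expectation $E[\phi_\mu\mid\bs z]$, with $N\,\bigl(2L(1+b/d)\bigr)^{O_k(d)}$ operations.
\item The unconditional expectation $E[\phi_\mu]$, with $N\,(d+L+b+|\beta|)^{O_k(d)}$ operations, if the embeddings are independent Gaussian vectors with given means and diagonal covariances, and $E\|z_u\|^2\le L$ for all $u$.
\end{enumerate}
\end{proposition}

Part~2 covers the prior and the variational posterior of~\cite{kipf}. If $L$, $b$ and $|\beta|$ are polylogarithmic in $N$, it takes almost linear time for all $d=o(\log N/\log\log N)$. Fixed embeddings are Gaussians with zero covariance, so by Table~\ref{tab:examples} this range cannot be enlarged in general unless counting cliques is tractable.

\paragraph{Moment View} For a multi-index $\alpha\in\mathbb N^d$, write $x^\alpha=\prod_r x_r^{\alpha_r}$. If $P_{ij}$ is a polynomial of degree at most $D$, the multinomial theorem gives $P_{ij}(\ip xy)=\sum_{|\alpha|\le D}C^{ij}_\alpha x^\alpha y^\alpha$. Multiplying out, we obtain for independent embeddings
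\begin{equation}\label{eq:moment}
E\sum_{\bs v\in V^{(k)}}\prod_{i<j}P_{ij}(\ip{z_{v_i}}{z_{v_j}})
=\sum_{(\alpha_{ij})}\ \prod_{i<j}C^{ij}_{\alpha_{ij}}\sum_{\bs v\in V^{(k)}}\prod_{i=1}^kE\bigl[z_{v_i}^{\alpha(i)}\bigr].
\end{equation}
The outer sum chooses one multi-index for each pair $\{i,j\}$, and $\alpha(i)=\sum_{j\ne i}\alpha_{ij}$. The inner sum is the coefficient of $t_1\cdots t_k$ in
\[
\prod_{u\in V}\Bigl(1+\sum_{i=1}^k t_i\,E\bigl[z_u^{\alpha(i)}\bigr]\Bigr).
\]
Given the moments, this coefficient takes $O(k2^kN)$ operations: multiply the factors one at a time and discard monomials that contain a square. Thus expected node features take over the role of the expected adjacency matrix in~\eqref{eq:source}, and no $N\times N$ matrix is formed.

\section{Moderate vs.\ High Precision}

The two thresholds have different causes. At moderate precision, a reduction needs embeddings whose inner products are far apart. Polynomially many such embeddings exist once $\Gamma=\Omega(\log N)$.

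\begin{proposition}\label{prop:detect}
Suppose that $\Gamma=\Omega(\log N)$. If the expected count problem is tractable, then so is detecting cliques. This holds even if $\beta=0$, the motifs are disjoint unions of cliques, and the answer need only be correct within a factor $N$.
\end{proposition}

At high precision the problem can be hard even for $L=1$ and $\beta=0$, when all link probabilities lie between $1/4$ and $3/4$. The reason is that $b$ digits can separate inner products that differ by about $1/b$. This accounts for the product $bL$ in $\Delta$.

\begin{proposition}\label{prop:count}
Suppose that $b=\omega(\log N)$ and $\Delta=\Omega(\log N)$. If the expected count problem with $\beta=0$ is tractable for some infinite decidable family of motifs, then counting cliques is tractable.
\end{proposition}

The idea of recovering exact counts from approximate kernel sums by solving a linear system comes from~\cite{acss,ag}. Our system is a Toeplitz system built from differences of logistic functions. Its least eigenvalue has a lower bound independent of its size, and the differences cancel all unwanted tuples, whatever the motif. The converse reductions use standard tools.

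\begin{proposition}\label{prop:converse}
If counting cliques is tractable, then the expected count problem is tractable in every regime. If detecting cliques is tractable, then it is tractable in every regime with $b=O(\log N)$.
\end{proposition}

\section{Conclusion}

For the logistic inner product decoder, two explicit quantities decide whether expected motif counts can be computed with an exponent independent of the motif. Below the thresholds, the expected graph need not be constructed. In low dimension, Gaussian embeddings need not be sampled either. Above the thresholds, such an algorithm would give one for cliques. The results are asymptotic: the costs grow quickly with $k$, and the reductions concern worst-case embeddings and growing motifs. They do not determine the best exponent above the thresholds for one particular motif, such as the triangle.

\section*{Proof of Proposition~\ref{prop:sample}}

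\begin{proof}
By concavity and monotonicity of the logarithm, $\Gamma\ge\min\{d,L\}\ln2$. We round each $z_u$ to a point $\hat z_u$ of the ball.

If $L\le d$, put $\hat z_u=0$. If $L>d$, choose a power of two $\theta$ with $\frac12\sqrt{d/L}\le\theta\le\sqrt{d/L}$, and round each coordinate toward zero to a multiple of $\theta$. Then $\hat z_u/\theta$ is an integer vector of $\ell_1$-norm at most $\sqrt{dL}/\theta\le2L$. The number of such vectors is at most
\[
2^d\binom{d+2L}{d}\le\bigl(4e(1+L/d)\bigr)^d\le e^{5\Gamma},
\]
where the last step uses $1+L/d>2$. In both cases $\|z_u-\hat z_u\|\le\min\{d,L\}/\sqrt L$. Rounding therefore changes each decoder value by at most $2\min\{d,L\}\le3\Gamma$. Let $\hat w(\bs v)$ be the weight computed from the rounded embeddings. By stability,
\begin{equation}\label{eq:ratio}
e^{-3m\Gamma}\le w(\bs v)/\hat w(\bs v)\le e^{3m\Gamma}.
\end{equation}

Sort the nodes into blocks with equal $\hat z_u$. The weight $\hat w(\bs v)$ depends only on the sequence of blocks that $\bs v$ visits. There are at most $e^{5k\Gamma}$ such sequences. The number of tuples in $V^{(k)}$ with a given sequence is a product of falling factorials of block sizes. We can thus tabulate the total rounded weight of each sequence, and the sum $\hat S=\sum_{\bs v}\hat w(\bs v)$.

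Draw a sequence with probability proportional to its total rounded weight, and then draw distinct nodes uniformly from its blocks. This produces $\bs v$ with probability $\hat w(\bs v)/\hat S$. Hence $Y=\hat S\,w(\bs v)/\hat w(\bs v)$ has mean $S=E[\phi_\mu\mid\bs z]$. By~\eqref{eq:ratio}, $Y\le e^{3m\Gamma}\hat S\le e^{6m\Gamma}S$, so $E[Y^2]\le e^{6m\Gamma}S^2$. By Chebyshev's inequality, the average of $\lceil3e^{6m\Gamma}\eps^{-2}\rceil$ independent copies has the required accuracy.

Rounding and sorting take $O(dN\log N)$ operations. The table and each sample take $e^{O(k^2\Gamma)}$ operations.
\end{proof}

\section*{Proof of Proposition~\ref{prop:moment}}

We use the following bound~\cite[Theorem~8.2]{trefethen}. Let $r>1$, and let $f$ be analytic with $|f|\le M$ inside the ellipse with foci $\pm L$ and semi-axes $L(r\pm1/r)/2$. Then the Chebyshev interpolant of degree $D$ differs from $f$ on $[-L,L]$ by at most $4Mr^{-D}/(r-1)$.

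\begin{proof}
\emph{Part 1.} Let $f(x)=\sigma(\chi(\beta+x))$ with $\chi=\pm1$. If $|\mathrm{Im}\,\zeta|\le1$, then $e^{\zeta}$ and $e^{-\zeta}$ have positive real part. So $\sigma$ is analytic and nonzero on this strip, and $|\sigma'(\zeta)/\sigma(\zeta)|=1/|1+e^\zeta|\le1$. It follows that
\[
f(0)e^{-|x|}\le|f(x)|\le f(0)e^{|x|}\qquad\text{for }|\mathrm{Im}\,x|\le1 .
\]
Take $r=1+1/L$. The semi-axes of the ellipse are at most $L+1$ and $1$, and $r^L\ge2$. On $[-L,L]$ the interpolant therefore has \emph{relative} error at most $4Le^{2L+1}2^{-D/L}$. This is at most $\eps/(2m)$ for a degree $D=O_k(L(L+b))$.

Let $P_{ij}$ be the interpolant for $\chi=\chi_{ij}$. Substituting these polynomials in~\eqref{eq:weight} changes each weight by a factor within $1\pm\eps$. The weights are positive, so the same holds for their sum. We evaluate the new sum by~\eqref{eq:moment}, with constant embeddings.

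Put $X=2L(1+b/d)$. The number of multi-indices is
\[
\binom{d+D}{d}\le\bigl(e(1+D/d)\bigr)^d=X^{O_k(d)},
\]
so the outer sum in~\eqref{eq:moment} has $X^{O_k(d)}$ terms. Each coefficient and each monomial takes $(kdD)^{O(1)}$ operations. This is also $X^{O_k(d)}$, because $X^d\ge\max\{d,L,b\}$. The total is $NX^{O_k(d)}$.

\emph{Part 2.} Write $z_u=\bar z_u+\Sigma_u^{1/2}\xi_u$, with $\Sigma_u$ diagonal and $\xi_u$ standard normal. We have $\ln\sigma(x)\ge-1-|x|$ and $E|\ip{z_u}{z_v}|\le L$. Jensen's inequality gives, for every tuple,
\[
E[w(\bs v)]\ge w_0:=e^{-m(1+|\beta|+L)}.
\]
Condition every coordinate of every $\xi_u$ to lie in $[-\tau,\tau]$. The coordinates remain independent. A weight lies in $[0,1]$ and depends on $kd$ of them, so its expectation changes by at most $2kd\,e^{-\tau^2/2}$. Choose an integer $\tau$ with $\tau^2=O_k(d+L+b+|\beta|)$ that makes this at most $\eps w_0/4$. Then $E[\phi_\mu]$ changes by a factor within $1\pm\eps/4$.

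The conditioned embeddings satisfy
\[
\|z_u\|^2\le\bigl(\|\bar z_u\|+\tau\sqrt{\operatorname{tr}\Sigma_u}\bigr)^2\le(1+\tau^2)L .
\]
Apply~\eqref{eq:moment} with the polynomials of Part~1 for this norm bound and error $\eps/4$. Each moment factors over the coordinates. By the binomial theorem, the factors reduce to ratios of the integrals $\int_{-\tau}^\tau x^je^{-x^2/2}\,dx$ with $j\le kD$. Integrating the exponential series term by term computes these in time polynomial in $j$, $\tau$ and the number of digits required. The stated bound follows.
\end{proof}

\section*{Proofs of Propositions~\ref{prop:detect} and~\ref{prop:count}}

Both reductions start from a graph $H$ on $[n]$ and a clique size $g\ge2$, and they share a construction. They use numerical inequalities that hold once $n$ is large in terms of $g$. The reduction checks these inequalities and uses exhaustive search if one fails, which costs time bounded by a function of $g$. Asymptotic notation below refers to fixed $g$ and $n\to\infty$.

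\paragraph{Parameters} Put $\lambda=L/\ln N$ for Proposition~\ref{prop:detect}, and $\lambda=bL/\ln N$ for Proposition~\ref{prop:count}. Let $\delta=d/\ln N$. In either case the hypothesis gives a rational constant $c\in(0,1]$ such that, for large $N$,
\[
c\le\delta\ln(1+\lambda/\delta)\le\delta\ln(1+\lambda)+\delta\ln(1+1/\delta)\le\delta\ln(1+\lambda)+\sqrt\delta .
\]
Hence $\delta\ln(1+\lambda)\ge c/2$ or $\delta\ge c^2/4$. Set $N=n^A$ with $A=\lceil128/c^2\rceil$. This exponent does not depend on $g$. Choose integers $q,\ell,\rho$ with
\[
16(1+\lambda)^{1/4}\le q\le18(1+\lambda)^{1/4},\qquad
\ell=\Bigl\lceil\frac{4\ln n}{\ln q}\Bigr\rceil,\qquad \rho=\ell q^2 .
\]
Both alternatives above give $\delta\ln q\ge c^2/8$. Therefore
\begin{equation}\label{eq:length}
\ell\le\frac{4d}{A\,\delta\ln q}+1\le\frac d4+1 .
\end{equation}
Also $\ell\le\ln N$, and $q$ and $\rho$ are $N^{o(1)}$. Since $d\ln q\ge(c^2/8)\ln N$, we have $d\to\infty$.

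\paragraph{Vertex Names} At most $2^\ell q^{\ell/2}\le q^{3\ell/4}$ words of $\{0,\dots,q-1\}^\ell$ lie within Hamming distance $\ell/2$ of a given word, and $q^{\ell/4}\ge n$. The greedy Gilbert--Varshamov construction therefore finds $n$ words with pairwise distance greater than $\ell/2$. It takes polynomial time, because $q^\ell\le qn^4$. By Lagrange's four-square theorem, we can append four integers to each word so that its squared norm is exactly $\rho$. This gives $x_1,\dots,x_n\in\mathbb Z^{\ell+4}$ with
\begin{equation}\label{eq:code}
\|x_u\|^2=\rho,\qquad \ip{x_u}{x_v}=\rho-\tfrac12\|x_u-x_v\|^2\le\rho-\ell/4\quad(u\ne v).
\end{equation}

\paragraph{Types and Items} We use a row and column encoding of cliques, as in grid tiling~\cite{marx}. There are $K_0=2g+\binom{g+1}2$ \defterm{types}. Each type has a list of \defterm{items}, and each item carries an integer vector $p$ with $\|p\|^2\le2\rho$.
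\begin{center}
\begin{tabular}{lll}
\toprule
Type & Items & Vector $p$\\
\midrule
row $i\in[g]$ & vertices $u$ & $(-x_u,0)$\\
column $j\in[g]$ & vertices $v$ & $(0,-x_v)$\\
cell $(i,i)$ & pairs $(u,u)$ & $(x_u,x_u)$\\
cell $(i,j)$, $i<j$ & pairs $(u,v)$ adjacent in $H$ & $(x_u,x_v)$\\
\bottomrule
\end{tabular}
\end{center}
We may raise the number of types to any $K\ge K_0$ by adding types that have a single item with $p=0$.

For $i\le j$, cell $(i,j)$ forms an \defterm{active pair} of types with row $i$, and another with column $j$. No other pairs are active. Two items of an active pair \defterm{agree} if they name the same vertex in their shared position. By~\eqref{eq:code}, their vectors have inner product $-\rho$ if they agree, and at least $-\rho+\ell/4$ otherwise.

A \defterm{solution} selects one item of each type so that all active pairs agree. The diagonal cells force row $i$ and column $i$ to name the same vertex $u_i$. The other cells force $u_i$ and $u_j$ to be adjacent. Solutions therefore correspond bijectively to ordered $g$-cliques of $H$.

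\paragraph{Embeddings} Let $\bs a=(a_{st})$ assign a number with $|a_{st}|\le3\rho$ to each unordered pair of distinct types. We define a vector $y_t$ for each type. For each pair $s<t$, use one coordinate in which $y_s$ has the entry $\sqrt{|a_{st}|}$, $y_t$ has the entry $\operatorname{sgn}(a_{st})\sqrt{|a_{st}|}$, and all other vectors vanish. Give each type one further coordinate of its own, chosen so that $\|y_t\|^2=3\rho(K-1)$.

For a scale $0<h\le L/(3K\rho)$, embed an item of type $t$ with vector $p$ as $z=\sqrt h\,(p,y_t)$. Then $\|z\|^2\le3K\rho h\le L$. At most $2\ell+8+K^2$ coordinates are used, which by~\eqref{eq:length} is at most $d$ for large $n$. The remaining coordinates are zero. Items of types $s$ and $t$ satisfy
\begin{equation}\label{eq:gram}
\ip z{z'}=\begin{cases}h\,(\ip p{p'}+a_{st}),& s\ne t,\\ h\,(\ip p{p'}+3\rho(K-1)),& s=t.\end{cases}
\end{equation}
We take $\beta=0$. By stability, truncating these embeddings to the input format changes the expected count by a factor $1\pm o(\eps)$.

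\begin{proof}[Proof of Proposition~\ref{prop:detect}]
Take $K=K_0$ and $h=L/(3K\rho)$. Let $a_{st}=\rho$ for active pairs and $a_{st}=-2\rho$ for the other pairs. Put $\gamma=h\ell/4$. Say that two items \emph{conflict} if they have the same type, or if they belong to an active pair and disagree. By~\eqref{eq:gram}, conflicting items have inner product at least $\gamma$, and all other pairs of items have inner product at most $0$.

Since $L\ge\Gamma$, we have $\lambda\ge c$ and hence $\lambda/(1+\lambda)\ge c/2$. Thus
\[
\gamma=\frac{L}{12Kq^2}\ge\frac{\lambda\ln N}{12\cdot324\,K(1+\lambda)}\ge\frac{c\ln N}{8000K}.
\]
Let $r=\lceil16000K^2/c\rceil$. The motif is the disjoint union of $K$ cliques of size $r$. Its arity $k=Kr$ depends only on $g$, and $\gamma r^2\ge2k\ln N$. The $N$ nodes are copies of items, with at least $r$ copies of each. This is possible for large $n$, since there are at most $Kn^2$ items.

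Suppose that $H$ has a $g$-clique. Take a solution, and fill the $t$-th clique of the motif with $r$ copies of the selected item of type $t$. Every link of the motif has a nonnegative inner product, and every non-link has a nonpositive one. So the expected count is at least $2^{-m}$.

Suppose that $H$ has no $g$-clique. Then any $K$ nodes include a conflicting pair, since otherwise they would form a solution. Fix a tuple in $V^{(k)}$. Each of the $r^K$ ways to choose one position from each clique of the motif includes a conflicting pair. Each pair of positions from different cliques occurs in $r^{K-2}$ of these choices. At least $r^2$ non-links of the motif are therefore occupied by conflicting pairs. Each contributes a factor of at most $\sigma(-\gamma)\le e^{-\gamma}$. The expected count is at most $N^ke^{-\gamma r^2}\le N^{-k}$.

For large $n$, an answer that is correct within a factor $N$ separates the two cases. Since $N=n^A$ with $A$ independent of $g$, detecting cliques is tractable.
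\end{proof}

The second reduction needs an interpolation lemma. Its proof bounds a Toeplitz matrix through its Fourier series, a method known from radial basis function interpolation~\cite{baxter}. Let $I$ be the set of integers in $[-2\rho,2\rho]$, and let $J=\{j\pm\frac12:j\in I\}$.

\begin{lemma}\label{lem:interp}
Let $0<h\le1$. For every $f:I\to\{0,1\}$ there is a function $\eta:J\to\reals$ such that
\[
\sum_{a\in J}\eta(a)\,\sigma(h(x+a))=f(x)\quad\text{for all }x\in I,
\]
and such that $\sum_a\eta(a)=0$ and $\sum_a|\eta(a)|\le2\pi|I|\,e^{\pi^2/h}$.
\end{lemma}

\begin{proof}
Let $\kappa(x)=\sigma(x+h/2)-\sigma(x-h/2)$. This even function is the convolution of $\sigma'$ with the indicator of $[-h/2,h/2]$. The logistic density $\sigma'$ has Fourier transform $\pi\xi/\sinh(\pi\xi)$, so $\kappa$ has Fourier transform $2\pi\sin(h\xi/2)/\sinh(\pi\xi)$. Both $\kappa$ and its transform decay exponentially. For $0<\theta\le\pi$, Poisson summation gives
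\[
F(\theta):=\sum_{j\in\mathbb Z}\kappa(hj)e^{-\mathrm ij\theta}
=\frac{2\pi}h\sin\frac\theta2\ \sum_{j\in\mathbb Z}\frac{(-1)^j}{\sinh\bigl(\pi(\theta+2\pi j)/h\bigr)} .
\]
In the last sum, the terms with $j=-1,-2,\dots$ alternate in sign, decrease in absolute value, and begin with a positive term. Their sum is nonnegative. The terms with $j=0,1,\dots$ have the same three properties. With $y=\pi\theta/h$, their sum is at least
\[
\frac1{\sinh y}-\frac1{\sinh(y+2\pi^2/h)}\ge\frac1{2\sinh y},
\]
because $\sinh(y+t)\ge e^t\sinh y$ for $t\ge0$. Using $\sin(\theta/2)\ge\theta/\pi$ and $\sinh y\le ye^y$, we get
\[
F(\theta)\ge\frac y{\pi\sinh y}\ge\frac{e^{-\pi^2/h}}\pi .
\]
Since $F$ is even and continuous, this bound holds on all of $[-\pi,\pi]$.

Let $T$ be the symmetric matrix with entries $\kappa(h(x-j))$ for $x,j\in I$. Every real vector $\nu$ satisfies
\[
\nu^\top T\nu=\frac1{2\pi}\int_{-\pi}^\pi F(\theta)\Bigl|\sum_j\nu_je^{\mathrm ij\theta}\Bigr|^2d\theta\ge\frac{e^{-\pi^2/h}}\pi\|\nu\|^2 .
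\]
So $T$ is invertible, and $\nu=T^{-1}f$ has $\|\nu\|_1\le\sqrt{|I|}\,\|\nu\|\le\pi|I|e^{\pi^2/h}$. The equation $T\nu=f$ says that
\[
f(x)=\sum_{j\in I}\nu_j\Bigl[\sigma\bigl(h(x-j+\tfrac12)\bigr)-\sigma\bigl(h(x-j-\tfrac12)\bigr)\Bigr].
\]
Collecting equal shifts defines $\eta$. Each $\nu_j$ enters once with each sign, which gives both remaining claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Find a motif of arity $k\ge K_0$ in the family, and use $K=k$ types. Let $h=\min\{1,L/(3K\rho)\}$. Here $\lambda\ge b/\ln N\to\infty$, so
\[
\frac\rho L\le\frac{324\sqrt{1+\lambda}\,\ln N}L=324\,b\,\frac{\sqrt{1+\lambda}}\lambda=o(b).
\]
Hence $1/h=o(b)$.

Create one node for each item, and fill up to $N$ nodes with zero vectors that have no type. For an array $\bs a\in J^m$, let $S(\bs a)$ be the expected motif count of the resulting embeddings. For an active pair of types, let $f_{st}:I\to\{0,1\}$ be the indicator of the value $-\rho$. For every other pair, let $f_{st}=1$. Take $\eta_{st}$ from Lemma~\ref{lem:interp} and put
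\begin{equation}\label{eq:combine}
Q=\sum_{\bs a\in J^m}S(\bs a)\prod_{s<t}\eta_{st}(a_{st}).
\end{equation}
Expand $S(\bs a)$ by~\eqref{eq:weight}, and consider the contribution of one tuple to $Q$.

\begin{itemize}
\item Suppose that the tuple has no node of some type $s$, and take any $t\ne s$. By~\eqref{eq:gram}, its weight does not depend on $a_{st}$. Since $\sum_a\eta_{st}(a)=0$, it contributes zero.
\item Otherwise the tuple has exactly one item of each type $t$, with vector $p_t$. The sum over $\bs a$ then factors over the pairs of types, and each $\ip{p_s}{p_t}$ lies in $I$. A pair placed on a link of the motif gives the factor $f_{st}(\ip{p_s}{p_t})$. A pair placed on a non-link gives $-f_{st}(\ip{p_s}{p_t})$, because $\sigma(-x)=1-\sigma(x)$ and $\sum_a\eta_{st}(a)=0$.
\end{itemize}

Let $m_0$ be the number of non-links in the motif. A tuple thus contributes $(-1)^{m_0}$ if its items form a solution, and zero otherwise. Every solution has $k!$ orderings, so
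\[
Q=(-1)^{m_0}\,k!\,g!\cdot(\text{number of $g$-cliques in }H).
\]

It remains to compute the integer $Q$. There are $|J|^m=N^{o(1)}$ arrays. For each one, run the assumed algorithm $O(\log N)$ times and take the median. With probability at least $2/3$, all the estimates have relative error at most $2\eps$, including the truncation of the embeddings. Since $S(\bs a)\le N^k$, the resulting error in~\eqref{eq:combine} is at most
\[
2\eps\,N^k\bigl(2\pi|I|e^{\pi^2/h}\bigr)^m=2^{-b+o(b)},
\]
where we used $\ln N=o(b)$ and $1/h=o(b)$. The matrix $T$ has size $N^{o(1)}$ and least eigenvalue at least $2^{-o(b)}$. So the numbers $\eta_{st}(a)$ can be computed within $2^{-b}$ in time $N^{o(1)}$, which adds a further error of $2^{-b+o(b)}$. For large $n$ the total error is below $1/2$, and rounding gives $Q$. Since $N=n^A$, counting cliques is tractable.
\end{proof}

\section*{Proof of Proposition~\ref{prop:converse}}

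We use a theorem of Dell, Lapinskas and Meeks~\cite{dlm}. The number of hyperedges of a $k$-uniform hypergraph on $n$ vertices can be estimated within a factor $1\pm\eps$, with probability at least $2/3$, using $\eps^{-2}(k\log n)^{O(k)}$ queries and time $n\eps^{-2}(k\log n)^{O(k)}$. A query names $k$ disjoint vertex sets and asks whether some hyperedge has a vertex in each.

\begin{proof}
Each factor in~\eqref{eq:weight} lies in $[e^{-1-|\beta|-L},1)$. Approximate it by a binary fraction with $B$ digits. A value $B=O_k(b+L+|\beta|)=N^{o(1)}$ changes the sum by a factor within $1\pm\eps/4$.

Choose a digit position $r_{ij}\in[B]$ for each pair $i<j$, and define a graph on $[k]\times V$ as follows. For $i<j$, join $(i,u)$ to $(j,v)$ if $u\ne v$ and digit $r_{ij}$ of the approximation to $\sigma(\chi_{ij}\psi(z_u,z_v))$ is $1$. Multiplying out the binary expansions shows that the approximate expected count is the sum, over all choices of positions, of $2^{-\sum r_{ij}}$ times the number of $k$-cliques in this graph. There are $B^m=N^{o(1)}$ graphs for fixed $k$, and hence at most $f(k)N$ in general. This proves the first claim.

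All coefficients are positive, so it suffices to estimate each clique count within a factor $1\pm\eps/4$. Apply the cited theorem to the hypergraph of $k$-cliques, taking medians to reduce the failure probability. Each query is a clique detection problem in a $k$-partite subgraph. If $b=O(\log N)$, then $\eps^{-2}=N^{O(1)}$, which proves the second claim.
\end{proof}

\section*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Parts 1(b) and 2(b) follow from Propositions~\ref{prop:detect}, \ref{prop:count} and~\ref{prop:converse}. Proposition~\ref{prop:sample} gives the operation count in Part 1(a). For Part 2(a), note that $\Delta\ge\min\{d,b\}\ln2$. So $\Delta=o(\log N)$ and $b=\Omega(\log N)$ imply $d\le b$ for large $N$. Then each of $2$, $L$ and $1+b/d$ is at most $1+bL/d$. The operation count of Proposition~\ref{prop:moment} is therefore $Ne^{O_k(\Delta)}=N^{1+o(1)}$.

To turn operation counts into running times, run both algorithms with error $\eps/4$. Every link and non-link probability is at least $2^{-N^{o(1)}}$. In the sampler, replace each such probability by a binary fraction with relative error at most $\eps/(8m)$. This changes the mean by a factor within $1\pm\eps/4$, and the bounds in~\eqref{eq:ratio} by a constant factor.

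Expression~\eqref{eq:moment} is a sum of $N^{k+o(1)}$ products of $m+k$ factors. Each factor has absolute value at most $2^{N^{o(1)}}$, and the value of the sum is at least $2^{-N^{o(1)}}$. It therefore suffices to compute the factors to $N^{o(1)}$ digits and to continue in exact arithmetic. In both algorithms all numbers then have $N^{o(1)}$ digits, so each operation takes time $N^{o(1)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{acss}
Josh Alman, Timothy Chu, Aaron Schild, and Zhao Song.
Algorithms and hardness for linear algebra on geometric graphs.
In \emph{FOCS}, 2020. arXiv:2011.02466.

\bibitem{ag}
Josh Alman and Yunfeng Guan.
Finer-grained hardness of kernel density estimation.
In \emph{Computational Complexity Conference}, LIPIcs 300, article 35, 2024.

\bibitem{almansong}
Josh Alman and Zhao Song.
Fast attention requires bounded entries.
In \emph{NeurIPS}, 2023.

\bibitem{bakshi}
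Ainesh Bakshi, Piotr Indyk, Praneeth Kacham, Sandeep Silwal, and Samson Zhou.
Sub-quadratic algorithms for kernel matrices via kernel density estimation.
arXiv:2212.00642, 2022.

\bibitem{baxter}
B.~J.~C. Baxter.
Norm estimates for inverses of Toeplitz distance matrices.
\emph{Journal of Approximation Theory}, 79:222--242, 1994.

\bibitem{poly}
Sayak Chakrabarti, Toniann Pitassi, and Josh Alman.
Poly-attention: a general scheme for higher-order self-attention.
arXiv:2602.02422, 2026.

\bibitem{cs}
Moses Charikar and Paris Siminelakis.
Hashing-based-estimators for kernel density in high dimensions.
In \emph{FOCS}, 2017.

\bibitem{chen}
Xingyu Chen, Ruiqi Zhang, and Lin Liu.
On computing and the complexity of computing higher-order $U$-statistics, exactly.
arXiv:2508.12627, 2025.

\bibitem{dlm}
Holger Dell, John Lapinskas, and Kitty Meeks.
Approximately counting and sampling small witnesses using a colorful decision oracle.
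\emph{SIAM Journal on Computing}, 51(4):849--899, 2022.

\bibitem{fg}
J\"org Flum and Martin Grohe.
\emph{Parameterized Complexity Theory}.
Springer, 2006.

\bibitem{gr}
Leslie Greengard and Vladimir Rokhlin.
A fast algorithm for particle simulations.
\emph{Journal of Computational Physics}, 73(2):325--348, 1987.

\bibitem{gupta}
Shreya Gupta, Boyang Huang, Barna Saha, Yinzhan Xu, and Christopher Ye.
Subquadratic algorithms and hardness for attention with any temperature.
arXiv:2505.14840, 2025.

\bibitem{kipf}
Thomas Kipf and Max Welling.
Variational graph auto-encoders.
arXiv:1611.07308, 2016.

\bibitem{marx}
D\'aniel Marx.
On the optimality of planar and geometric approximation schemes.
In \emph{FOCS}, 2007.

\bibitem{mit}
MIT Hardness Group, Josh Brunner, Erik~D. Demaine, Fabian Frei, Timothy Gomez, Markus Hecher, Jeffery Li, and Jayson Lynch.
ETH is dead, long live SH.
arXiv:2611.02650, 2026.

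\bibitem{molter}
Hendrik Molter.
Running-time lower bounds under $\mathrm{FPT}\ne\mathrm W[1]$.
arXiv:2611.26080, 2026.

\bibitem{np}
Jaroslav Ne\v{s}et\v{r}il and Svatopluk Poljak.
On the complexity of the subgraph problem.
\emph{Commentationes Mathematicae Universitatis Carolinae}, 26(2):415--419, 1985.

\bibitem{schulte}
Oliver Schulte.
Computing expected motif counts for exchangeable graph generative models.
arXiv:2305.01089, 2023.

\bibitem{trefethen}
Lloyd~N. Trefethen.
\emph{Approximation Theory and Approximation Practice}.
SIAM, 2013.

\bibitem{vwz}
Virginia Vassilevska Williams and Or Zamir.
Preprint refuting the $k$-Clique hypothesis, 2026. Theorem~1.1, as quoted in Yuhan Ye, arXiv:2605.10219.

\bibitem{zahirnia}
Kiarash Zahirnia, Oliver Schulte, Parmis Naddaf, and Ke Li.
Micro and macro level graph modeling for graph variational auto-encoders.
arXiv:2210.16844, 2022.

\end{thebibliography}

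\end{document}
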